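# Posterior Dependence between Horseshoe Auxiliary Variables: A Short Proof

Claude

*Autonomous unpublished manuscript*

SUMMARY

Neville, Ormerod & Wand (2014) showed that the two auxiliary variables in the Gamma-Gamma representation of the Horseshoe distribution become perfectly correlated, *a posteriori* and on the logarithmic scale, as the observation tends to zero. We give a short and elementary proof of their theorem. A symmetry of the posterior makes the two variances equal, and a monotonicity argument keeps the covariance within a constant of their common, diverging, value. The proof also yields an explicit lower bound on the correlation. A brief supplement gives the exact rate of convergence.

Keywords: Chebyshev's association inequality; exponential conditionals; Horseshoe distribution; mean field variational Bayes; posterior correlation.

## 1 Introduction

This note gives a simpler proof of the main theorem of Neville, Ormerod & Wand (2014), their Theorem 1. The original argument writes the required moments as integrals and studies their limits. We show that these moments need not be computed, since it is enough to compare them with each other.

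The Horseshoe distribution (Carvalho, Polson & Scott, 2010) is a widely used prior for sparse signals. It can be built from one Normal and two Gamma distributions, which makes the updates of mean field variational Bayes (MFVB) available in closed form. Neville *et al.* (2014) found that the resulting algorithm can be very inaccurate. Their theorem points to the cause: the algorithm treats the two Gamma variables as independent, whereas a small observation makes them strongly dependent.

The posterior distribution in question appears in several other places:

- it belongs to the bivariate exponential conditionals family of Arnold & Strauss (1988),
- it serves as a test case for variational approximations that retain dependence (Han, Liao, Dunson & Carin, 2016; Hirt, Dellaportas & Durmus, 2019), and
- one of its marginals is the target of rejection samplers for Horseshoe regression (e.g. Nishimura & Suchard, 2019, Appendix G).

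The only earlier proof of the correlation limit known to us is that in Appendix C of Neville *et al.* (2014).

Section 2 states the results and compares the two proofs. Appendix A recalls, with proofs, two classical inequalities. The new proof is in Appendix B. Appendix C derives the rate of convergence and is not needed for the main theorem.

## 2 Posterior Correlation in the Horseshoe Model

Write Gamma$(A,B)$ for the Gamma distribution with shape $A$ and rate $B$. The model is

$$x\,|\,b \sim N(0,1/b),\qquad b\,|\,c\sim \text{Gamma}(\tfrac12,c),\qquad c\sim\text{Gamma}(\tfrac12,1). \tag{1}$$

For $x_0\neq0$ put

$$\rho(x_0)\equiv \text{Corr}\{\log(1/b),\log(c)\,|\,x=x_0\},\qquad \kappa\equiv\tfrac12x_0^2,\qquad Z\equiv\int_0^\infty\frac{e^{-\kappa b}}{1+b}\,db .$$

The point $x_0=0$ is excluded because the density of $x$ is infinite there.

### 2.1 Limiting Correlation

**Theorem 1.** *Under model (1), $\rho(x_0)\ge 1-2\pi^2/Z^2$ for every $x_0\ne0$, and*

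$$\lim_{x_0\to0}\rho(x_0)=1 .$$

The limit is the theorem of Neville *et al.* (2014), and the inequality is a by-product of our proof of it in Appendix B. A little more work, carried out in Appendix C, shows how slowly the limit is approached.

**Theorem 2.** *Under model (1),*

$$\lim_{x_0\to0}\,(\log|x_0|)^2\,\{1-\rho(x_0)\}=\pi^2/4 .$$

### 2.2 Comparison with the Original Proof

Neville *et al.* (2014) express $\rho(x_0)$ through six integrals depending on $\kappa$. They evaluate three differences of these integrals at $\kappa=0$, one of which involves the zeta value $\zeta(3)$, and use a double integral to show that a common denominator diverges. Three further ratios must then be shown to vanish. These have divergent numerators, and are left to similar arguments.

Both proofs use the fact that, given $b$ and $x$, the variable $c$ is exponential with rate $1+b$, and both are thereby led to $\log(1+b)$. The ingredient that we add is that $c$ and $\kappa b$ have the same posterior distribution. This symmetry is evident from the form of the Arnold–Strauss density, and it reduces $\rho(x_0)$ to the ratio of one covariance to one variance. The only awkward term in the covariance is non-negative and can be dropped. The variance is large because $\log(b)$ has a uniformly small density. No remainder has to be estimated, and the only limit to be established is $Z\to\infty$.

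### 2.3 Conclusion

Under model (1), the posterior covariance of $\log(1/b)$ and $\log(c)$ is always within $\pi^2/6$ of their common posterior variance. That variance diverges as $x_0\to0$. These two facts account for the limiting correlation, and so for the conflict between (1) and an MFVB approximation that separates $b$ from $c$.

## Appendix A: Background

**Result 1.** *If $y$ has finite variance and a density bounded by $1/Z$, for some $Z>0$, then $\text{Var}(y)\ge Z^2/12$.*

*Proof.* Since $P(|y-Ey|\le t)\le 2t/Z$,

$$\text{Var}(y)=\int_0^\infty 2t\,P(|y-Ey|>t)\,dt\ \ge\ \int_0^{Z/2}2t\,(1-2t/Z)\,dt=Z^2/12. \qquad\square$$

**Result 2.** *If $f$ and $g$ are increasing, and $f(y)$ and $g(y)$ have finite variances, then $\text{Cov}\{f(y),g(y)\}\ge0$.*

*Proof.* With $y'$ an independent copy of $y$, the covariance is half the expectation of the non-negative variable $\{f(y)-f(y')\}\{g(y)-g(y')\}$. $\square$

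Result 1 appears, with this proof, as Lemma 1 of Bobkov, Naumov & Ulyanov (2020), who trace it to Statulevičius. Result 2 is Chebyshev's association inequality, with its usual proof (e.g. Hardy, Littlewood & Pólya, 1952).

## Appendix B: Proof of Theorem 1

Fix $x_0\ne0$. All distributions and moments below are conditional on $x=x_0$. When the three densities in (1) are multiplied, the powers of $b$ and $c$ cancel, leaving

$$p(b,c\,|\,x_0)=Z^{-1}e^{-\kappa b-c-bc}=\frac{e^{-\kappa b}}{Z(1+b)}\times(1+b)\,e^{-(1+b)c},\qquad b,c>0. \tag{2}$$

*The variances.* The first factor on the right of (2) is the density of $b$. So $\log(b)$ has density

$$\frac{\exp(-\kappa e^u)}{Z\,(1+e^{-u})},\qquad u\in\mathbb R. \tag{3}$$

This is at most $1/Z$ and decays at least exponentially in both tails, so Result 1 applies. Also, by (2), the density of $(\kappa b,c)$ at $(s,t)$ is proportional to $e^{-s-t-st/\kappa}$, which is symmetric in $s$ and $t$. Hence $\log(c)$ has the same distribution as $\log(\kappa)+\log(b)$, and

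$$v\equiv\text{Var}\{\log(c)\}=\text{Var}\{\log(b)\}\ \ge\ Z^2/12. \tag{4}$$

*The covariance.* The second factor on the right of (2) shows that $w\equiv(1+b)c$ is a standard exponential variable independent of $b$. Thus

$$\log(c)=\log(w)-\log(1+b)$$

is a difference of independent terms, the first of which has the standard Gumbel variance $\pi^2/6$. It follows that

$$\text{Cov}\{\log(1/b),\log(c)\}=\text{Cov}\{\log(b),\log(1+b)\}\ \ge\ \text{Var}\{\log(1+b)\}=v-\pi^2/6. \tag{5}$$

The inequality is Result 2, applied to the increasing functions $\log(b)-\log(1+b)$ and $\log(1+b)$ of $b$.

Dividing (5) by $v$ and using (4) gives

$$1\ \ge\ \rho(x_0)\ \ge\ 1-\frac{\pi^2}{6v}\ \ge\ 1-\frac{2\pi^2}{Z^2}.$$

As $x_0\to0$, monotone convergence gives $Z\to\int_0^\infty(1+b)^{-1}\,db=\infty$. Therefore $\rho(x_0)\to1$. $\square$

## Appendix C: Proof of Theorem 2

We keep the notation of Appendix B. By (4), $\text{Var}\{\log(bc)\}=2v\{1-\rho(x_0)\}$. Since $\log(bc)=\log(w)-\log(1+1/b)$, with $w$ independent of $b$,

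$$1-\rho(x_0)=\frac{\pi^2/6+\text{Var}\{\log(1+1/b)\}}{2v}. \tag{6}$$

For the numerator, (2) gives

$$\text{Var}\{\log(1+1/b)\}\le\frac1Z\int_0^\infty\frac{\{\log(1+1/b)\}^2}{1+b}\,db.$$

The integrand is asymptotic to $\{\log(b)\}^2$ at zero and to $b^{-3}$ at infinity, so the integral is a finite constant. As $Z\to\infty$, the numerator of (6) tends to $\pi^2/6$.

For the denominator, put $L\equiv\log(1/\kappa)$ and take $|x_0|$ small enough that $L\ge1$. By (3), the density of $\log(b)/L$ is proportional to

$$h_L(s)\equiv\frac{\exp\{-e^{L(s-1)}\}}{1+e^{-Ls}},\qquad s\in\mathbb R.$$

As $L\to\infty$, $h_L$ converges almost everywhere to the indicator of $(0,1)$. Moreover, $h_L(s)$ is at most $e^{s}$ for $s<0$, at most $1$ for $0\le s\le1$, and at most $\exp(-e^{s-1})\le e^{-s}$ for $s>1$. Dominated convergence gives

$$\int_{-\infty}^\infty s^j\,h_L(s)\,ds\to\frac1{j+1},\qquad j=0,1,2,$$

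and so $v/L^2\to\frac13-\frac14=\frac1{12}$.

Substitution into (6) shows that $L^2\{1-\rho(x_0)\}\to\pi^2$. Since $L=\log(2)-2\log|x_0|$, this is the stated limit. $\square$

## References

Arnold, B.C. & Strauss, D. (1988). Bivariate distributions with exponential conditionals. *Journal of the American Statistical Association*, **83**, 522–527.

Bobkov, S.G., Naumov, A.A. & Ulyanov, V.V. (2020). Two-sided inequalities for the density function's maximum of weighted sum of chi-square variables. arXiv:2012.10747.

Carvalho, C.M., Polson, N.G. & Scott, J.G. (2010). The horseshoe estimator for sparse signals. *Biometrika*, **97**, 465–480.

Han, S., Liao, X., Dunson, D.B. & Carin, L. (2016). Variational Gaussian copula inference. *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*. arXiv:1506.05860.

Hardy, G.H., Littlewood, J.E. & Pólya, G. (1952). *Inequalities*, 2nd Edition. Cambridge UK: Cambridge University Press.

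Hirt, M., Dellaportas, P. & Durmus, A. (2019). Copula-like variational inference. arXiv:1904.07153.

Neville, S.E., Ormerod, J.T. & Wand, M.P. (2014). Mean field variational Bayes for continuous sparse signal shrinkage: pitfalls and remedies. *Electronic Journal of Statistics*, **8**, 1113–1151.

Nishimura, A. & Suchard, M.A. (2019). Shrinkage with shrunken shoulders: Gibbs sampling shrinkage model posteriors with guaranteed convergence rates. arXiv:1911.02160.
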